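# WBIC from a Subsampling Gibbs Sampler in Singular Discrete Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs samplers that update the parameters from a random subset of the data do not target the posterior. Zhou, Gu and Dunson (2024) asked how their output can be used to select a model by WAIC or WBIC. We answer the question for WBIC without assuming identifiability. The model is fixed and correctly specified, with finite observed and latent spaces and a compact parameter polytope. Its complete-data log-likelihood is analytic and concave, with nonsingular information. The sampler has two blocks and draws subsets of size of order $N/\log N$ with replacement.

We prove that the equilibrium of this sampler near the true parameters is, up to a factor $N^{o(1)}$, an explicit Gibbs measure at the WBIC temperature, however singular the observed model is. Plugging the output into WBIC gives the wrong penalty, and we give a correction. Started from one posterior draw and run for $N$ iterations, or polynomially longer, the corrected criterion equals the negative log marginal likelihood up to $o_P(\log N)$. The results cover deep generative models for multiplex networks whose connection matrices are fixed and satisfy a rank condition.

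## 1 Introduction

A deep latent variable model can be interpreted only after its architecture has been chosen. In the multiplex network model of Zhou, Gu and Dunson (2024), the architecture is a hierarchy of overlapping communities. Identifiability theory describes the correct hierarchy, but model selection must also score hierarchies that are too large. These are often singular: many parameter values give the true distribution, and the Fisher information degenerates. The marginal likelihood then penalizes a model by $\lambda\log N$, where the learning coefficient $\lambda$ can be smaller than half the dimension and is rarely known (Watanabe, 2009).

WBIC estimates this penalty by averaging the negative log-likelihood under the posterior tempered to the power $1/\log N$ (Watanabe, 2013). The usual data augmentation does not sample this distribution, because a power of a sum over latent states is not a sum of powers; see Watanabe (2021) for mixtures. Zhou, Gu and Dunson run a subsampling Gibbs sampler during burn-in only, and ask how WAIC or WBIC could be computed from its approximate samples.

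We show that the approximation supplies the tempering that WBIC needs. In the setting of Section 2, a block version of their sampler with subsets of size about $N/(2\log N)$ operates at the WBIC temperature. Its energy differs from the negative log-likelihood by a term that each iteration estimates as a by-product. Removing this term gives a criterion with the correct penalty $\lambda\log N$. Our results concern a fixed discrete model with a regular complete-data likelihood, and a chain started from a posterior draw or a root-$N$ consistent fit.

A link between subsampling and tempering appears in van de Meent et al. (2014). Li and Wong (2017) develop one for Metropolis–Hastings under a normal approximation, and leave Gibbs sampling open. For regular models, Gaussian limits or approximations are known for stochastic EM (Nielsen, 2000) and stochastic gradient methods (Ahn et al., 2012; Mandt et al., 2017). For singular models, Lau et al. (2023) estimate learning coefficients with stochastic gradient Langevin dynamics, and Hitchcock and Hoogland (2025) document the lack of guarantees for such samplers. Larsson (2026) studies the continuous-time Langevin diffusion near an analytic zero set. We know of no earlier guarantee for a subsampling Gibbs estimate of the learning coefficient in general singular models.

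The main difficulty is that detailed balance fails by about $n^{-1/2}$ per step, where $n\approx N/\log N$, while the chain can take $n$ or more steps to relax. Perturbation bounds that multiply these two quantities (Rudolf and Schweizer, 2018) are then uninformative. We instead prove a Harnack inequality for the equilibrium density. It rests on the observation that, after resolution of singularities, the tempered law is comparable to a finite sum of measures that are log-concave in logarithmic coordinates.

Section 2 defines the model, the sampler and the criterion. Section 3 states the results, Section 4 applies them to multiplex networks, and Section 5 discusses their limits. Proofs are in the supplementary material.

**Notations.** We write $|v|_G^2=v^\top Gv$ and $u^k=\prod_i u_i^{k_i}$. For an exponent vector $k$, $|k|$ is the sum of its entries. For a set $S$, $|S|$ is its Lebesgue measure. Positive constants $c,C$ may change from line to line. Throughout,
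$$\Lambda=\log\log N,\qquad L=\Lambda\log N .$$

## 2 Model and Sampler

### 2.1 Discrete Latent Variable Model

Let $y=(x,z)$, where the observed $x$ and the latent $z$ take finitely many values. For $\theta\in\mathbb R^d$, let $f_\theta(y)>0$ be their joint probability and let $p_\theta(x)=\sum_z f_\theta(x,z)$. Write $G(\theta)$ for the Fisher information of $f_\theta$ and $\mathcal I(\theta)\preceq G(\theta)$ for that of $p_\theta$.

**Assumption 1 (Model).** Each $\log f_\theta(y)$ is real analytic and concave on $\mathbb R^d$, each $G(\theta)$ is positive definite, and $p_\theta$ is not constant in $\theta$. The parameter space $\Theta$ is a compact convex polytope with nonempty interior. The prior is the normalized restriction to $\Theta$ of a positive, bounded, continuously differentiable density $\varphi$ on $\mathbb R^d$.

**Assumption 2 (Data).** The observations $X_1,\dots,X_N$ are independent with law $p^*$, and $p^*=p_\theta$ for some $\theta\in\Theta$.

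Nothing is assumed about $\mathcal I(\theta)$. The set $V=\{\theta\in\Theta:p_\theta=p^*\}$ may have positive dimension, be singular, and meet the boundary of $\Theta$.

Let $\hat p$ be the empirical law, $\ell_N(\theta)=\sum_i\log p_\theta(X_i)$ and $\ell_N^*=\sum_i\log p^*(X_i)$. The free energy $\mathcal F_N$ is the negative log marginal likelihood.

### 2.2 Subsampling Gibbs Sampler

Fix a subset size $B$ and a weight $w$. Given $\theta_t$, one iteration has three steps.

1. Draw $B$ observations uniformly with replacement. Impute their latent variables independently from $f_{\theta_t}(z\mid x)$, giving $y_1,\dots,y_B$.
2. Draw $\theta_t'$ from the density on $\mathbb R^d$ proportional to $\varphi(\theta)\prod_{i=1}^B f_\theta(y_i)^w$.
3. Set $\theta_{t+1}=\theta_t'$ if $\theta_t'\in\Theta$, and $\theta_{t+1}=\theta_t$ otherwise.

The choice $w=N/B$ gives the surrogate likelihood of Zhou, Gu and Dunson. The choice $w=1$ is ordinary data augmentation on a fresh subset.

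**Assumption 3 (Tuning).** We have $1\le w\le N/B$, and the effective sample size
$$n=\frac{2wB}{1+w}$$
satisfies $n\log N/N\to1$.

Thus $B\sim N/(2\log N)$ when $w=N/B$, and $B\sim N/\log N$ when $w=1$.

Let $\gamma_t$ be the complete-data gain $\sum_{i=1}^B\log\{f_{\theta_t'}(y_i)/f_{\theta_t}(y_i)\}$, clipped to $[-\sqrt N,\sqrt N]$. It is recorded whether or not $\theta_t'$ is accepted. The *subsampling WBIC* is
$$\mathrm{sWBIC}=\frac1T\sum_{t=0}^{T-1}\left[-\ell_N(\theta_t)-\frac N{2B}\left\{\gamma_t-\frac d2\Big(1-\frac1w\Big)\right\}\right].\tag{1}$$

## 3 Theoretical Properties

Let $D(\theta)$ be the Kullback–Leibler divergence $\sum_xp^*(x)\log\{p^*(x)/p_\theta(x)\}$, and let $D_N=(\ell_N^*-\ell_N)/N$. Define the modified energies
$$U=D-\tfrac14|\nabla D|^2_{G^{-1}},\qquad U_N=D_N-\tfrac14|\nabla D_N|^2_{G^{-1}} .$$
A correction of this form is familiar from small-step expansions of discretized Langevin dynamics (Batrouni et al., 1985). Here the step is not small.

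**Definition 1 (Learning Coefficient).** The set $V$ has finitely many connected components. Let $V_0$ be a nonempty union of them, and let $O$ be a compact neighborhood of $V_0$ with $O\cap V=V_0$. The learning coefficient $\lambda(V_0)$ is the number such that, for some integer $m\ge1$,
$$\int_{\Theta\cap O}e^{-xD}\,d\theta\asymp x^{-\lambda(V_0)}(\log x)^{m-1}\qquad(x\to\infty).$$

This number exists, and (Watanabe, 2009)
$$\mathcal F_N=-\ell_N^*+\lambda(V)\log N+O_P(\log\log N).\tag{2}$$

Put $\Omega=\{\theta\in\Theta\cap O:nD(\theta)\le L\}$ and $Z=\int_\Omega e^{-nD}d\theta$.

**Theorem 1 (Tempered Equilibrium).** *Let Assumptions 1–3 hold, and fix $V_0$, $O$, $M$ and $b\ge1$. Along any sequence of data sets with $|\hat p-p^*|\le M/\sqrt N$, there are probability measures $\mu=\mu_N$ on $\Omega$ with the following properties for large $N$.*

*(i) Uniformly on $\Omega$, the density of $\mu$ is $Z^{-1}\exp\{-nU_N+O(\Lambda^C)\}$.*

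*(ii) Under $\mu$, the law of $nU_N$ converges to the Gamma law with shape $\lambda(V_0)$ and rate one, and its mean converges to $\lambda(V_0)$.*

*(iii) The first $N^b$ iterates of the sampler started from $\mu$ are within total variation $e^{-cL}$ of a stationary chain with marginal $\mu$.*

*(iv) Suppose that $V_0$ is connected. There is $b_0$, depending only on the model, $p^*$ and $V_0$, with the following property. If $\theta_0\in\Omega$, $nD(\theta_0)\le1$ and $N^{b_0}\le T\le N^b$, then for any measurable functions $F=F_N$ with $|F|\le\log^2N$,*
$$\frac1T\sum_{t<T}F(\theta_t)-\int F\,d\mu\to0\quad\text{in probability}.$$

The intuition is as follows. One step has mean about $-G^{-1}\nabla D_N$ and covariance about $\{B^{-1}+(wB)^{-1}\}G^{-1}=2G^{-1}/n$. The same matrix $G$ governs the drift and the noise, as in a Langevin step at inverse temperature $n$. This remains true in unidentified directions, where the observed score vanishes but the imputation noise does not.

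Parts (i) and (iv) show that the sampler inherits the Bayesian preference for singular parameters. A region whose Laplace integral has exponent larger than $\lambda(V_0)$ receives a vanishing fraction of a long run, even if the chain starts there.

**Theorem 2 (WBIC from Subsampling).** *Let Assumptions 1–3 hold and fix $b\ge1$.*

*(a) If $\theta_0$ is drawn from the ordinary posterior and $N\le T\le N^b$, then*
$$\mathrm{sWBIC}=-\ell_N^*+\lambda(V)\log N+o_P(\log N)=\mathcal F_N+o_P(\log N).$$

*(b) Let $V_0$ be connected. Suppose that $\theta_0\in\Theta\cap O$ and $nD(\theta_0)\le1$ with probability tending to one, and that $N^{b_0}\le T\le N^b$. Then*
$$\mathrm{sWBIC}=-\ell_N^*+\lambda(V_0)\log N+o_P(\log N).$$

*In both parts, the term $\ell_N(\theta_t)$ in (1) may be averaged over only $\lceil\log^3N\rceil$ uniformly sampled iterations.*

Part (a) needs no mixing between components of $V$, and its required number of iterations does not involve $d$. Part (b) covers any estimator in $\Theta\cap O$ with $|p_{\theta_0}-p^*|=O_P(N^{-1/2})$.

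**Corollary 1 (Model Selection).** *Take finitely many models satisfying Assumption 1, each run under Assumption 3 as in Theorem 2(a). Suppose that at least one contains $p^*$, and that among those containing $p^*$ exactly one has the smallest $\lambda(V)$. With probability tending to one, this model minimizes both $\mathrm{sWBIC}$ and $\mathcal F_N$.*

The correction in (1) is needed even for regular models.

**Proposition 1 (Bias of the Plug-in Criterion).** *In Theorem 2(b), let $V_0=\{\theta^*\}$ be an interior point with $\mathcal I(\theta^*)$ nonsingular. Let $e_1,\dots,e_d\in(0,1]$ be the eigenvalues of $G^{-1}\mathcal I$ at $\theta^*$. Then*
$$-\frac1T\sum_{t<T}\ell_N(\theta_t)=-\ell_N^*+\Big(\sum_{i=1}^d\frac1{2-e_i}\Big)\log N+o_P(\log N).$$

This penalty always exceeds the correct value $(d/2)\log N$, by a factor of up to two. It depends on the latent representation, so it can differ between models with identical observed likelihoods.

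## 4 Application to Multiplex Networks

In the model of Zhou, Gu and Dunson (2024), each individual has adjacency matrices $\mathbf X_0,\dots,\mathbf X_K$ with unit diagonals, on $p_0,\dots,p_K$ nodes. Only $\mathbf X_K$ is observed. The top matrix has a categorical law $\nu$. Given $\mathbf X_{k-1}$, the edges of $\mathbf X_k$ are independent with
$$\operatorname{logit}\mathbb P(X_{k,i,j}=1\mid\mathbf X_{k-1})=C_k+\mathbf a_{k,i}^\top(\boldsymbol\Gamma_k*\mathbf X_{k-1})\,\mathbf a_{k,j}.$$
Here $*$ is the entrywise product, $\boldsymbol\Gamma_k$ is symmetric, and the binary vector $\mathbf a_{k,i}$ lists the communities of node $i$.

A candidate hierarchy fixes the depth, the widths and the memberships. Its parameter $\theta$ consists of the log-odds of $\nu$, the $C_k$ and the $\boldsymbol\Gamma_k$. We give these the Dirichlet and normal priors of that paper, restricted to a compact box, which may contain $\Gamma_{k,s,t}=0$.

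**Proposition 2.** *Suppose that for each $k$ the vectors $(1,\mathbf a_{k,i}*\mathbf a_{k,j})$, $i<j$, span $\mathbb R^{1+p_{k-1}}$. Then Assumption 1 holds.*

This is the rank condition that Zhou, Gu and Dunson show to be necessary for identifiability. We need neither pure nodes nor a pyramid shape. Corollary 1 therefore compares hierarchies of different depths and widths, identifiable or not.

**Example 1.** Take $K=1$ and two disjoint communities with at least two nodes each, so that $d=5$. Suppose that $\Gamma_{12}=0$ in truth, and that the true $C,\Gamma_{11},\Gamma_{22}$ are interior. The cross edges share a random success probability, with mean $\bar\pi$ and variance $\asymp\Gamma_{12}^2$. Let $v_1,v_2,v_3$ be the deviations of $C+\Gamma_{11}$, $C+\Gamma_{22}$ and $\bar\pi$ from their true values. Together with $\Gamma_{12}$ and $\nu$ they form local coordinates, and
$$D\asymp v_1^2+v_2^2+v_3^2+\Gamma_{12}^4 .$$
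Hence $\lambda(V)=7/4$. The criterion (1) finds this penalty, whereas BIC uses $5/2$.

## 5 Discussion

Several questions remain open.

First, we analyze a block form of the sampler. The implementation of Zhou, Gu and Dunson samples without replacement, updates coordinates one at a time with Pólya–Gamma variables, and also updates the memberships. Our theorems do not cover those variants, or WAIC.

Second, the model is fixed. The constants and $b_0$ come from a resolution of singularities and may be large. The criterion also requires a few evaluations of the observed likelihood, which are expensive for wide latent layers.

Third, Theorem 1(i) gives exact polynomial orders but not convergence in total variation. It would be interesting to know whether the remaining factor converges to an explicit effective prior.

Finally, we do not show that the chain escapes a spurious mode from an arbitrary start.

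# Supplementary Material

We fix data with $|\hat p-p^*|\le M/\sqrt N$ and take $N$ large. Constants may depend on $M$, but exponents of $n$ do not. Write
$$\lambda=\lambda(V_0),\qquad h=nD,\qquad W=\Lambda+h.$$
Note that $B\le n\le2B$ and $w\le3\log N$, and that $\Omega$ shrinks to $V_0$.

## A Preliminaries

### A.1 Resolution of Singularities and Log-concave Isoperimetry

**Fact 1** (Hironaka, 1964; see Watanabe, 2009, Chapter 2). *Consider finitely many real analytic functions near a compact subset of $\mathbb R^d$, none vanishing on an open set. There is a proper analytic map from a $d$-dimensional manifold onto a neighborhood of that subset, which is an isomorphism away from their zeros. In suitable local coordinates, each function and the Jacobian determinant is a monomial times a nonvanishing analytic function.*

Apply this near $V_0$ to $D$, $U$ and the affine functions defining $\Theta$. At each point above $V_0$, absorb the nonvanishing factor of $D$ into a coordinate. Keep the orthants of a small cube that map into $\Theta$, and rescale them.

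Compactness and a smooth partition of unity give finitely many Lipschitz *charts* $\rho:[0,1]^d\to\Theta\cap O$ with $\rho(0)\in V_0$. Each is injective on the open cube, has Jacobian $\asymp u^j$, and satisfies
$$D(\rho(u))=c_\rho u^k,\qquad U(\rho(u))=\beta(u)\,c_\rho u^k .$$
Here $k\ne0$ and $j$ are nonnegative integer vectors depending on $\rho$. The function $\beta$ is Lipschitz, with values in $[1/3,1]$ by (5) below. Near $V_0$, Lebesgue measure on $\Theta$ is the sum of the images of the measures $\psi_\rho(u)u^jdu$, where the $\psi_\rho\ge0$ are Lipschitz.

For a nonempty set $I$ of coordinates with $k_i>0$, put $\lambda_I=\min_{i\in I}(j_i+1)/k_i$, and let $m_I$ count the minimizers. Then (Watanabe, 2009, Chapter 4)
$$\Psi_I(x):=\int_{[0,1]^I}u^je^{-xu^k}du\sim c\,x^{-\lambda_I}(\log x)^{m_I-1}.\tag{3}$$
Thus $\lambda$ is the least $\lambda_I$ over all charts and all $I$. Also, $\int_\Omega e^{-xh}\asymp Z=n^{-\lambda+o(1)}$ for each fixed $x>0$.

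For points $s,s'$ of a convex body, let $p,s,s',q$ lie in this order on their chord, with $p,q$ on the boundary. Their cross-ratio distance is $|s-s'||p-q|/(|p-s||s'-q|)$.

**Fact 2** (Lovász and Vempala, 2007, Theorem 2.5). *Let $\pi$ have a log-concave probability density on a convex body, partitioned into measurable sets $S_1,S_2,S_3$. If $S_1$ and $S_2$ are at cross-ratio distance at least $\delta$, then $\pi(S_3)\ge\delta\,\pi(S_1)\pi(S_2)$.*

### A.2 Elementary Estimates

On compact sets, $D\asymp|p_\theta-p^*|^2$. The score identities give
$$|\nabla D|\le C\sqrt D,\qquad\nabla^2D=\mathcal I+O(\sqrt D)\preceq G+O(\sqrt D).\tag{4}$$
In particular, $|\sqrt{h(\theta')}-\sqrt{h(\theta)}|\le C\sqrt n\,|\theta'-\theta|$.

We have $\nabla D=-\mathbb E_\theta[(p^*/p_\theta-1)\nabla\log f_\theta]$. By Cauchy–Schwarz, $|\nabla D|_{G^{-1}}^2\le\sum_x(p^*-p_\theta)^2/p_\theta$, which is $(2+o(1))D$ as $D\to0$. Hence
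$$D/3\le U\le D\quad\text{near }V.\tag{5}$$

Finally, $D_N-D=\sum_x(\hat p-p^*)\log(p^*/p_\theta)$. Its first three derivatives are $O(N^{-1/2})$, and
$$|nD_N-h|\le C\sqrt{h/\log N},\qquad|nU_N-nU|\le C(1+\sqrt h)/\sqrt{\log N}.\tag{6}$$
Treating $h\le\log N$ and $h>\log N$ separately shows that $e^{|nD_N-h|}\le W$ on $\Omega$.

## B Tempered Equilibrium

### B.1 An Auxiliary Chain

We first state six lemmas, whose proofs are in Section B.3. Let $P(\theta,\theta')$ be the density of the proposal. Put
$$\Delta=\theta'-\theta,\qquad R=\Lambda+\sqrt{h(\theta)}+\sqrt{h(\theta')}+\sqrt n|\Delta| .$$

**Lemma 1.** *For a sufficiently large constant $A$, the following hold uniformly over $\theta\in\Omega$, with $G=G(\theta)$. If $\sqrt n|\Delta|\le A\sqrt L$, then*
$$P(\theta,\theta')=\Big(\frac n{4\pi}\Big)^{d/2}\sqrt{\det G}\;e^{-\frac n4|\Delta+G^{-1}\nabla D_N(\theta)|_G^2}\,\{1+O(R^4/\sqrt n)\}.$$
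*Longer proposals have probability at most $e^{-L}$. Moreover, $\mathbb E[\gamma^2\mid\theta]\le\log^CN$ and*
$$\mathbb E[\gamma\mid\theta]=\tfrac B2|\nabla D_N(\theta)|^2_{G^{-1}}+\tfrac d2(1-1/w)+o(1).$$

Call $(\theta,\theta')\in\Omega^2$ an *edge* if $\sqrt n|\Delta|\le A\sqrt L$. Let $r=e^{-nU_N}+e^{-L}$. By (5) and (6), $r=e^{-nU_N+O(\Lambda)}=e^{-nU+O(\Lambda)}$ on $\Omega$.

Define a Markov kernel $\mathcal K$ on $\Omega$ as follows. With probability $e^{-L}/r(\theta)$, it jumps to a uniform point of $\Omega$. Otherwise it draws a proposal, and accepts it only if it forms an edge. These jumps serve only in the proof. The density of a move, multiplied by $r(\theta)$, is
$$J(\theta,\theta')=e^{-nU_N(\theta)}P(\theta,\theta')1_{\rm edge}+e^{-L}/|\Omega| .$$

For fixed $N$, the move density is bounded above and below. So $\mathcal K$ has a unique stationary law $\mu(d\theta)=e^{g(\theta)}r(\theta)d\theta$, where $g$ is bounded and
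$$e^{g(\theta)}\int J(\theta,\theta')\,d\theta'=\int e^{g(\theta')}J(\theta',\theta)\,d\theta'.\tag{7}$$
Let $\hat J(\theta,\theta')=\min\{J(\theta,\theta'),J(\theta',\theta)\}$.

**Lemma 2.** *There are a constant $C_0$ and a symmetric function $\alpha$ with $n^{-1/2}\le\alpha\le N^{-1/3}$ such that, on $\Omega$:*

*(a) $J\le(1+\alpha)\hat J\le n^C$;*

*(b) $n\int_{h(\theta')\ge h(\theta)}\alpha^2\hat J\,d\theta'\le W(\theta)^{C_0}e^{-h(\theta)}$;*

*(c) $\hat J\ge c\,n^{d/2}e^{-h(\theta)}/W(\theta)$ whenever $|\Delta|\le\{nW(\theta)\}^{-1/2}$.*

For $S\subset\Omega$, define
$$\operatorname{Per}(S)=\sqrt n\int_{S\times S^c}\hat J,\qquad\operatorname{Mass}(S)=\int_SW^{C_0}e^{-h}d\theta .$$
Stationarity bounds the perimeters of the level sets of $g$ from above.

**Lemma 3.** *For an interval $I$, let $I^+$ be its $N^{-1/4}$-neighborhood. Then*
$$\int_I\operatorname{Per}(g>t)\,dt\le8\operatorname{Mass}(g\in I^+).$$

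The next two lemmas bound perimeters from below. For a box $Q$ in a chart and $\Lambda\le H\le L-1$, let $\pi_{Q,H}$ be the image under $\rho$ of $1_Q1_{h\circ\rho\le H}\,e^{-h\circ\rho}u^jdu$.

**Lemma 4.** *Take boxes $Q$ in one chart, with disjoint interiors and sides at most $\eta$, where $\eta\ge n^{-1/2}$. For every measurable $S\subset\Omega$,*
$$\sum_Q\min\{\pi_{Q,H}(S),\pi_{Q,H}(S^c)\}\le\eta H^C\operatorname{Per}(S).$$

Let $\varepsilon=1/\lceil L^{C_1}\rceil$. A *block* is a box in a chart whose sides are $[0,\varepsilon]$ or $[\varepsilon,1]$, with side $[0,\varepsilon]$ in at least one coordinate having $k_i>0$. On the other boxes with such sides, $h\ge cn\varepsilon^{|k|}>L$. Put $\omega_Q=\pi_{Q,L-1}(\Omega)$.

The *reference measures* are Lebesgue measure on $\Omega$ and the measures $\pi_{Q,L-1}$ and $\pi_{Q,\Lambda^2}$ for all blocks $Q$. There are boundedly many of them. Each has bounded Lebesgue density and total mass at least $n^{-C}$. Call a set *minor* if it carries at most half of every reference measure.

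**Lemma 5.** *For suitable $C_1,C_2$, every minor set $S$ satisfies $\operatorname{Mass}(S)\le\Lambda^C\operatorname{Per}(S)$. If in addition $\operatorname{Mass}(S)$ is not within a factor $L^{C_2}$ of any $\omega_Q$, then $\operatorname{Mass}(S)\le L^{-4}\operatorname{Per}(S)$.*

Write $\mathcal E(v)=\int v(v-\mathcal Kv)\,d\mu=\frac12\mathbb E_\mu\{v(\theta_1)-v(\theta_0)\}^2$. The last lemma relies on Theorem 1(i), and is used only after that part is proved.

**Lemma 6.** *There is $a>0$ with the following property for every fixed $C'$. Let $\chi=\chi_N$ be probability densities with respect to $\mu$, with $\chi\le\exp(\Lambda^{C'})$ and $\mathcal E(\chi)\le n^{-1+a+o(1)}$. Under $\chi\,d\mu$, the law of $nU_N$ converges to $\mathrm{Gamma}(\lambda,1)$ and its mean converges to $\lambda$.*

### B.2 Proof of Theorem 1

**Part (i).** Since $\int r=Ze^{O(\Lambda)}$, it suffices to prove the Harnack inequality $\sup g-\inf g\le\Lambda^C$. We use a level-set iteration in the style of De Giorgi.

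Choose a median of $g$ under each reference measure. Let $(t_1,t_2)$ be a component of the complement of these medians in $\mathbb R$, possibly unbounded. For $x>0$, the set
$$S_x=\{t_1+x<g\le t_2-x\}$$
is minor. Put $\Phi(x)=\operatorname{Mass}(S_x)$. This function is nonincreasing and at most one.

Let $\delta\ge L^{-3}$. If $x+\delta\ge(t_2-t_1)/2$, then $\Phi(x+\delta)=0$. Otherwise, apply Lemma 3 to $t_1+x+[\delta/3,2\delta/3]$ and to $t_2-x-[\delta/3,2\delta/3]$, omitting an infinite end. This gives $x'\in[x,x+\delta]$ with
$$\operatorname{Per}(S_{x'})\le48\,\Phi(x)/\delta .$$

Lemma 5 now yields two bounds. We always have $\Phi(x+\Lambda^C)\le\Phi(x)/2$. We also have $\Phi(x+L^{-3})\le\Phi(x)/2$, unless $\Phi(x)$ is within a factor $2L^{C_2}$ of some $\omega_Q$. In a sequence of halvings, this exception occurs only $O(\log L)=O(\Lambda)$ times. Hence, for some $C_3$,
$$\Phi(\Lambda^{C_3}+x)\le2^{1-xL^3}\qquad(x\ge0).\tag{8}$$

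Suppose that $(t_1,t_2)$ is bounded and longer than $2\Lambda^{C_3}+5$. By (8) and Lemma 3 on its middle unit interval, some $t\in(t_1,t_2)$ has $\operatorname{Per}(g>t)\le16\cdot2^{-L^3}$. But $\{g>t\}$ and its complement each carry at least half of some reference measure, so each has volume at least $n^{-C}$. The uniform jumps then give $\operatorname{Per}(g>t)\ge e^{-L}n^{-C}$, a contradiction.

So all medians lie within $\Lambda^C$ of each other. Apply (8) to the two unbounded components. There is an interval $[t_-,t_+]$ of length at most $\Lambda^C$ such that
$$|\{g>t_++x\}|+|\{g<t_--x\}|\le4e^L2^{-(1+x)L^3}\qquad(x\ge0).$$

By (7) and Lemma 2(a), $e^{g(\theta)}$ is $1+o(1)$ times an average of $e^g$ against a probability density bounded by $n^Ce^L$. Therefore $e^{t_-}/2\le e^{g}\le2e^{t_+}$ everywhere. This proves (i).

We record some consequences. By (5),
$$\mu(h>H)\le\exp(\Lambda^C-H/6).\tag{9}$$
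Define
$$\operatorname{TV}(v)=\int\operatorname{Per}(v>t)\,dt=\frac{\sqrt n}2\iint\hat J\,|v(\theta)-v(\theta')| .$$
Lemma 3, Cauchy–Schwarz and $Ze^g=n^{o(1)}$ give
$$\operatorname{TV}(g)\le n^{o(1)}Z,\qquad\operatorname{TV}(v)\le n^{1/2+o(1)}Z\,\mathcal E(v)^{1/2}.\tag{10}$$
If $v_Q$ is a median of $v$ under $\pi_{Q,H}$, then integrating Lemma 4 over the level sets of $v$ gives
$$\sum_Q\int|v-v_Q|\,d\pi_{Q,H}\le\eta H^C\operatorname{TV}(v).\tag{11}$$

**Part (ii).** This is Lemma 6 with $\chi=1$.

**Part (iii).** The sampler and $\mathcal K$ can be coupled so that they separate only at a uniform jump, a long proposal, or a short proposal with $h(\theta')>L$.

Under $\mu$, the first two events have probability at most $n^Ce^{-L}$. If $h(\theta)\le cL$ with $c$ small, the third requires $\sqrt n|\Delta|\ge c'\sqrt L$, and has probability at most $e^{-c''L}$ by Lemma 1. The case $h(\theta)>cL$ is covered by (9).

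A union bound proves (iii), because $L/\log N\to\infty$. The same coupling works for any initial law with density at most $n^C$ with respect to $\mu$.

**Part (iv).** We use the resolvent decomposition of Kipnis and Varadhan (1986); the bounds below do not need reversibility. For $0<\delta<1/2$, let $F_\delta=\delta\sum_{t\ge0}(1-\delta)^t\mathcal K^tF$. Then
$$F=F_\delta+\frac{1-\delta}\delta(F_\delta-\mathcal KF_\delta),\qquad\mathcal E(F_\delta)\le4\delta\|F\|_\infty^2.\tag{12}$$
Along the stationary auxiliary chain, the sum of $F_\delta-\mathcal KF_\delta$ is a martingale plus two boundary terms. Its increments have variance at most $2\mathcal E(F_\delta)$. So for $\delta T\ge1$,
$$\mathbb E_\mu\Big|\frac1T\sum_{t<T}(F-F_\delta)(\theta_t)\Big|\le\frac{C\|F\|_\infty}{\sqrt{\delta T}}.\tag{13}$$

We next show that for every $A_1$ there is $C_4$ such that all bounded $v$ satisfy
$$\int|v-\mu(v)|\,d\mu\le n^{C_4}\mathcal E(v)^{1/2}+n^{-A_1}\|v\|_\infty.\tag{14}$$

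Take at most $n^C$ balls of radius $c(n\Lambda)^{-1/2}$, centered on $V_0$, whose concentric balls of a quarter of the radius cover $V_0$. Intersect them with $\Theta$. By Lemma 2(c), on each ball $v$ is within $n^C\operatorname{TV}(v)$ of a constant in $L^1$. By (11), the same holds under $\pi_{[0,1]^d,H}$ for each chart, with $H=A_2\log N$.

Balls whose quarter-balls meet overlap in volume at least $n^{-C}$. These overlaps connect all the balls, because $V_0$ is connected. Each chart gives mass at least $n^{-C}$ to a ball around $\rho(0)$. Hence all the constants agree within $n^C\operatorname{TV}(v)$.

On $\{h\le H\}$, the density of $\mu$ is at most $n^{C+A_2}e^{-h}$. Choosing $A_2$ large and using (9) and (10) proves (14).

Apply (14) to $F_\delta$ with $\delta=n^{-2(C_4+A_1)}$. For $T\ge n^{2A_1}/\delta$, (12) and (13) give
$$\mathbb E_\mu\Big|\frac1T\sum_{t<T}F(\theta_t)-\mu(F)\Big|\le Cn^{-A_1}\|F\|_\infty .$$

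Finally, let $h(\theta_0)\le1$. By Lemma 1 and the convexity of $\Theta$, each proposal is accepted with probability at least $c$. Outside an event of probability $o(1)$, the first accepted point lies in $\Omega\cap\{h\le\log N\}$ and has density at most $Cn^{d/2}$. By (i), its density with respect to $\mu$ is then at most $n^{d/2+2}$. Take $A_1>d/2+3$ and use the coupling of part (iii). ∎

### B.3 Proof of Auxiliary Lemmas

**Proof of Lemma 1.** We expand at the destination $\theta'$, as in saddlepoint approximations for M-estimators (Field, 1982).

Let $\bar\ell(\cdot)=B^{-1}\sum_i\log f_\cdot(y_i)$. The $y_i$ are independent with law $\hat p(x)f_\theta(z\mid x)$, which is within $O(R/\sqrt n)$ of $f_\theta$. Fisher's identity gives $\mathbb E\nabla\bar\ell(\theta)=-\nabla D_N(\theta)$. Put
$$\xi=\sqrt B\,G^{-1/2}\nabla\bar\ell(\theta'),\qquad\zeta=\sqrt w\,\xi,\qquad\tau=\sqrt B\,\|\nabla^2\bar\ell(\theta')+G\| .$$
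Taylor expansion and the information identities give
$$\bar\xi:=\mathbb E\xi=-\sqrt B\,G^{-1/2}\{\nabla D_N(\theta)+G\Delta\}+O(R^2/\sqrt n),\qquad\operatorname{Cov}\xi=\mathrm{Id}+O(R/\sqrt n).$$
Hoeffding's inequality gives
$$\mathbb P(|\xi|+\tau>CR+s)\le Ce^{-cs^2}.\tag{15}$$

*The conditional density.* Given the $y_i$, the density $q$ of the proposal at $\theta'$ satisfies
$$\frac1q=\int\frac{\varphi(\theta'+v)}{\varphi(\theta')}\,e^{wB\{\bar\ell(\theta'+v)-\bar\ell(\theta')\}}dv .$$
Restricting to $|v|\le1/N$ shows that $q\le N^C$. The claimed value of $P$ is at least $e^{-CL}$. So by (15) we may discard the event $|\xi|+\tau>\log^2N$.

Substitute $v=(wB)^{-1/2}G^{-1/2}x$. For $|x|\le\log^3N$, the exponent is
$$\zeta\cdot x-|x|^2/2+O\{(\tau|x|^2+|x|^3)/\sqrt n\}.$$
By concavity it is at most $-|x|\log^3N/3$ for larger $x$. Hence
$$q=\Big(\frac{wB}{2\pi}\Big)^{d/2}\sqrt{\det G}\;e^{-|\zeta|^2/2}\Big\{1+O\Big(\frac{(1+\tau)(1+|\zeta|)^3}{\sqrt n}\Big)\Big\}.\tag{16}$$

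*Averaging over the subset.* With $z=-w\bar\xi/(1+w)+it$, Gaussian integration gives
$$e^{-|\zeta|^2/2}=(2\pi w)^{-d/2}\int_{\mathbb R^d}e^{z\cdot\xi+z\cdot z/(2w)}dt .$$
For $|t|\le\log^3N$, expanding the cumulant function of the bounded summands gives
$$\mathbb Ee^{z\cdot\xi}=\exp\{z\cdot\bar\xi+z\cdot z/2+O((R+|t|)^3/\sqrt n)\}.$$
For larger $t$, the expected modulus of the integrand is at most $e^{CR^2-|t|^2/(2w)}$, which is negligible. Therefore
$$\mathbb Ee^{-|\zeta|^2/2}=(1+w)^{-d/2}\exp\Big\{-\frac{w|\bar\xi|^2}{2(1+w)}\Big\}\{1+O(R^3/\sqrt n)\}.$$

This quantity is at least $e^{-CR^2}$, since $R\ge\Lambda$. Where $\tau,|\zeta|\le C'R$, the relative error in (16) is $O(R^4/\sqrt n)$. By (15), the rest contributes at most $Ce^{-cC'^2R^2}$ to $\mathbb E[e^{-|\zeta|^2/2}(1+\tau)(1+|\zeta|)^3]$. This is negligible for large $C'$. Substituting $\bar\xi$ and $n=2wB/(1+w)$ proves the formula for $P=\mathbb Eq$.

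*Tails and gain.* Now expand at $\theta$, defining $\xi,\zeta,\tau$ with $\theta'=\theta$. Outside events of probability $e^{-c\log^4N}$, the variable $x=\sqrt{wB}\,G^{1/2}\Delta$ satisfies $|x|\le\log^3N$. There its conditional density is that of $\mathcal N(\zeta,\mathrm{Id})$ times $1+O(N^{-1/3})$. With (15), this gives the bound on long proposals.

On the same event, $\gamma=(\zeta\cdot x-|x|^2/2)/w+O(N^{-1/3})$, which is $O(\log^6N)$. Its conditional mean is $|\xi|^2/2-d/(2w)+o(1)$. Also, $\mathbb E|\xi|^2=B|\nabla D_N|^2_{G^{-1}}+d+o(1)$. Clipping makes the exceptional events negligible. ∎

**Proof of Lemma 2.** On an edge, Lemma 1 gives
$$e^{-nU_N(\theta)}P(\theta,\theta')=(n/4\pi)^{d/2}\sqrt{\det G}\;e^{-E}\{1+O(R^4/\sqrt n)\},$$
where $E=n\{D_N(\theta)+\frac12\nabla D_N(\theta)\cdot\Delta+\frac14|\Delta|_G^2\}$. Expand at the midpoint $\bar\theta$, and evaluate the matrices there. Up to errors $O(R^3/\sqrt n)$,
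$$E=nD_N(\bar\theta)+\tfrac n8\Delta^\top(2G-\nabla^2D_N)\Delta=\tfrac n2\{D_N(\theta)+D_N(\theta')\}+\tfrac n4\Delta^\top(G-\nabla^2D_N)\Delta .$$

These expressions are symmetric in $\theta,\theta'$. So (a) holds with $\alpha=CR^4/\sqrt n$ on edges and $\alpha=n^{-1/2}$ elsewhere.

By (4) and (6), the first expression gives $e^{-E}\le Ce^{-cn|\Delta|^2}$. The second gives $e^{-E}\le CW(\theta)e^{-h(\theta)}$ when $h(\theta')\ge h(\theta)$. Use the second bound for $n|\Delta|^2\le C'W(\theta)$, and the first elsewhere. This proves (b) for the proposal part of $J$.

The uniform part contributes at most $CL^4e^{-L}$. This is at most $W^Ce^{-h}$, as one sees by separating $h\le L/2$ from $h>L/2$.

In case (c), $n|\nabla D_N||\Delta|=O(1)$. So $E\le nD_N(\theta)+O(1)\le h+\log W+O(1)$. ∎

**Proof of Lemma 3.** Consider pairs with $g(\theta)>t\ge g(\theta')$, and put $\delta=g(\theta)-g(\theta')$. The stationary flows across this cut balance, so
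$$0=\int_{\rm cut}\{e^{g(\theta)-t}J(\theta,\theta')-e^{g(\theta')-t}J(\theta',\theta)\}\ge\int_{\rm cut}\hat J\,\{\tfrac12\min(\delta,1)-\alpha\}.$$
The last factor is at least $\alpha$ when $\delta>4\alpha$, and at least $-\alpha$ otherwise. Since $\alpha\ge n^{-1/2}$,
$$\operatorname{Per}(g>t)\le n\int_{\rm cut}\alpha\hat J\le2n\int_{{\rm cut},\ \delta\le4\alpha}\alpha\hat J .$$

Integrate over $t\in I$. A pair with $\delta\le4\alpha$ is cut for a set of $t$ of length at most $4\alpha$, and then both its values lie in $I^+$. Charge each pair to its endpoint with smaller $h$, and apply Lemma 2(b). ∎

**Proof of Lemma 4.** In the coordinates $s_i=-\log u_i$, the measure defining $\pi_{Q,H}$ has density
$$\exp\Big\{-\sum_i(j_i+1)s_i-nc_\rho e^{-k\cdot s}\Big\}$$
on the intersection of a box and a half-space. It is therefore log-concave.

Let $\bar u$ be the upper end of the $i$th side of $Q$. For $u_i\ge u_i'$, put $\sigma=\log(\bar u/u_i)$ and $\sigma'=\log(\bar u/u_i')$. The domain lies in $\{\sigma\ge0\}$, so the cross-ratio distance $\delta$ of the two points is at least $(\sigma'-\sigma)/\sigma$. Hence
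$$u_i-u_i'\le\bar ue^{-\sigma}\sigma\,\delta\le\bar u(1-e^{-\sigma})\,\delta\le\eta\,\delta.\tag{17}$$
This also holds after intersecting the domain with a large cube. So Fact 2 applies to an unbounded domain by exhaustion.

The rest is the standard conductance argument. Let $\kappa(\theta)$ be $e^{h(\theta)}$ times the integral of $\hat J(\theta,\cdot)$ over whichever of $S,S^c$ does not contain $\theta$. Then $\int\kappa e^{-h}=2\operatorname{Per}(S)/\sqrt n$.

Put $r_H=c(nH)^{-1/2}$. Suppose that $\theta\in S$ and $\theta'\in S^c$ have $h\le H$ and lie within $r_H$ of each other. The points of $\Theta$ within $r_H$ of $\theta$ lie in $\Omega$, by (4), and have volume at least $cr_H^d$. Each is on the opposite side from $\theta$ or from $\theta'$. So Lemma 2(c) gives $\kappa(\theta)+\kappa(\theta')\ge2H^{-C}$.

Let $S_3=\{\kappa\ge H^{-C}\}$. Since $\rho$ is Lipschitz, (17) shows that the preimages of $S\setminus S_3$ and $S^c\setminus S_3$ are at cross-ratio distance at least $cr_H/\eta$. Either $S_3$ has at least half the mass of the smaller of $S,S^c$, or removing it leaves at least half of each. Using Fact 2 in the second case, we get in both cases
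$$\min\{\pi_{Q,H}(S),\pi_{Q,H}(S^c)\}\le\frac{C\eta}{r_H}\,\pi_{Q,H}(S_3)\le\eta\sqrt n\,H^C\!\int\kappa\,d\pi_{Q,H}.$$
Sum over $Q$. ∎

**Proof of Lemma 5.** The charts give
$$\operatorname{Mass}(S)\le C\sum_{\text{blocks }Q}\int_SW^{C_0}d\pi_{Q,L-1}+\operatorname{Mass}(S\cap\{h>L-1\}).$$
The uniform jumps give $\operatorname{Per}(S)\ge\sqrt n\,e^{-L}|S|/2$. So the last term is at most $n^{-1/2}L^C\operatorname{Per}(S)$. In each block, fix a coordinate $i$ with $k_i>0$ and side $[0,\varepsilon]$. There are three cases.

*Light blocks:* $\omega_Q<L^{-C_2}\operatorname{Mass}(S)$. Since $W\le2L$, the contribution is $o(\operatorname{Mass}(S))$ when $C_2>C_0$.

*Heavy blocks:* $\omega_Q>L^{C_2}\operatorname{Mass}(S)$. Split $Q$ into cubes of side $\varepsilon$. Any cube maps into any other by translating the coordinates that range in $[\varepsilon,1]$ and multiplying $u_i$ by $\varepsilon^{|k|}$. This map does not increase $h$, and it shrinks $u^jdu$ by a factor no smaller than $\varepsilon^C$. So each cube has mass at least $\varepsilon^C\omega_Q$.

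Since $\pi_{Q,L-1}(S)\le C\operatorname{Mass}(S)$, the set $S$ has at most half of each cube when $C_2$ is large relative to $C_1$. Lemma 4 then bounds the contribution by $\varepsilon L^C\operatorname{Per}(S)$. This is at most $L^{-5}\operatorname{Per}(S)$ for large $C_1$.

*Comparable blocks:* all others. By Lemma 4 with $\eta=1$, the part with $h\le\Lambda^2$ contributes at most $\Lambda^C\operatorname{Per}(S)$.

Multiplying $u_i$ by $2^{-1/k_i}$ halves $h$. This change of variables shows that the part with $h>\Lambda^2$ has mass at most $Ce^{-\Lambda^2/2}\omega_Q$. Its contribution is at most $L^Ce^{-\Lambda^2/2}\operatorname{Mass}(S)=o(\operatorname{Mass}(S))$.

Adding the cases proves the first claim. If no block is comparable, it proves the second. ∎

**Proof of Lemma 6.** Choose $a>0$ so small that, in every chart, $a|k|\le1/3$ and $\lambda_I(1-a|k|)>\lambda$ whenever $\lambda_I>\lambda$.

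Write $\chi\,d\mu=vr\,d\theta/Z$, where $v=Z\chi e^g\le\exp(\Lambda^C)$. By (10), $\operatorname{TV}(v)\le n^{a/2+o(1)}Z$. Split the charts into cubes of side $\eta=1/\lceil n^a\rceil$, and take $H=\sqrt{\log N}$. Set $v_Q=0$ on cubes of zero mass. By (11),
$$\sum_Q\int|v-v_Q|\,d\pi_{Q,H}\le n^{-a/2+o(1)}Z .$$

On $\{h\le H\}$ we have $nU_N=nU+o(1)$ and $r=(1+o(1))e^{-nU}\le n^{o(1)}e^{-h}$. The functions $\beta$ and $\psi_\rho$ vary by $O(\eta)$ on a cube. So on this set, up to a factor $1+o(1)$ and an error of total mass $o(1/L)$, the measure $\chi\,d\mu$ is the image of
$$Z^{-1}\sum_Qc_Q\,1_Q(u)\,e^{-Y}u^jdu,\qquad Y=nc_\rho\beta_Qu^k .$$
Here $\beta_Q$ and $0\le c_Q\le\exp(\Lambda^C)$ are constants, and $nU_N=Y+o(1)$.

As in (9), the set $\{h>H\}$ contributes $o(1)$ to the mass and the first moment of both measures. It therefore suffices to study $Y$ under the displayed measure, whose total mass tends to one.

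For a cube $Q$, let $I$ be the set of coordinates with $k_i>0$ and side $[0,\eta]$. If $I$ is empty, then $h>H$ on $Q$, so $c_Q=0$. Otherwise, condition on the remaining coordinates, and rescale those in $I$ to $[0,1]$. Then $Y=x\prod_{i\in I}u_i^{k_i}$ with $x\ge cn^{1-a|k|}$. By (3), its Laplace transform satisfies
$$\Psi_I((1+s)x)/\Psi_I(x)\to(1+s)^{-\lambda_I}\qquad(s>-1),$$
uniformly over the cubes and the conditioning. So the conditional law and mean of $Y$ converge to those of $\mathrm{Gamma}(\lambda_I,1)$.

For each $I$ with $\lambda_I>\lambda$, the corresponding cubes have total mass at most $n^{\lambda-\lambda_I(1-a|k|)+o(1)}\to0$. All other cubes have $\lambda_I=\lambda$. ∎

## C Model Selection

### C.1 Proof of Theorem 2

The event $|\hat p-p^*|\le M/\sqrt N$ has probability at least $1-M^{-2}$, so it suffices to work on it for each fixed $M$. We first show that, with probability tending to one, the sampler stays in $\Omega$, and that
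$$\frac1T\sum_{t<T}nU_N(\theta_t)\to\lambda\quad\text{in probability}.\tag{18}$$
In part (b), this follows from Theorem 1(ii), (iv) and the coupling used there.

In part (a), take $V_0=V$ and $O\supset\Theta$. By (6),
$$ND/2-C\le ND_N\le3ND/2+C .$$
Definition 1 then bounds the posterior density by $(\log N)^Ce^{-h}/Z$. So the posterior puts mass $o(1)$ outside $\Omega$. By Theorem 1(i), its density with respect to $\mu$ on $\Omega$ is at most $\exp(\Lambda^{C_5})$ for some $C_5\ge1$. We may therefore replace the sampler by the auxiliary chain, which preserves this bound.

Take $F=nU_N-\lambda$, so that $|F|\le3L$, and let $\delta=n^{-1+a}$. For $T\ge N$, the right side of (13) is $n^{-a/2+o(1)}$. It remains $o(1)$ after multiplication by $\exp(\Lambda^{C_5})$. It thus suffices to control the average of $F_\delta$.

Fix $\epsilon>0$ and put $C'=C_5+1$. We claim that $\mu(F_\delta>\epsilon)\le\exp(-\Lambda^{C'})$ for large $N$. Suppose not, along a subsequence. Let $\chi_0$ be the normalized indicator of this set, and put
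$$\chi=\delta\sum_{t\ge0}(1-\delta)^t(\mathcal K^*)^t\chi_0,$$
where $\mathcal K^*$ is the adjoint in $L^2(\mu)$. The adjoint is a Markov kernel with the same form $\mathcal E$. So by (12), $\chi$ satisfies the hypotheses of Lemma 6. But
$$\int F\chi\,d\mu=\int F_\delta\chi_0\,d\mu\ge\epsilon,$$
which contradicts that lemma.

The same argument applies to $-F_\delta$. At every time $t$, therefore,
$$\mathbb E|F_\delta(\theta_t)|\le\epsilon+6L\exp(\Lambda^{C_5}-\Lambda^{C'})=\epsilon+o(1).$$
This proves (18).

By Lemma 1, for $\theta_t\in\Omega$ the summand of (1) has conditional mean
$$-\ell_N^*+ND_N-\tfrac N4|\nabla D_N|^2_{G^{-1}}+o(\log N)=-\ell_N^*+NU_N(\theta_t)+o(\log N).$$
Its conditional variance is at most $\log^CN$, so the martingale part of the average is $o_P(1)$. Since $N/n\sim\log N$, (18) and (2) give both expansions.

Finally, $|nD_N|\le2L$ on $\Omega$ and $L^2=o(\log^3N)$. By Chebyshev's inequality, using only $\lceil\log^3N\rceil$ sampled iterations changes the average of $\ell_N$ by $o_P(\log N)$. ∎

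### C.2 Proof of Corollary 1

For models containing $p^*$, apply Theorem 2(a) and (2). For any other model, compactness gives $-\ell_N\ge-\ell_N^*+cN$ on its parameter space, with probability tending to one. Because of the clipping, the correction in (1) is $O(\sqrt N\log N)$. So both criteria exceed $-\ell_N^*+cN/2$ for that model. ∎

### C.3 Proof of Proposition 1

Let $\Omega'=\Omega\cap\{h\le\sqrt{\log N}\}$. Both $|\Omega'|$ and $Z$ are $n^{-d/2+o(1)}$. By Lemma 1, every pair in $\Omega'$ is an edge with $\hat J\ge n^{d/2-o(1)}$. So by (10), $Ze^g$ differs from a constant by at most $n^{-1/2+o(1)}$ on average over $\Omega'$.

With (6) and (9), the $\mu$-mean of $nD_N$ is therefore within $o(1)$ of the mean of $h$ under the density proportional to $e^{-nU}$ on $\Omega'$. At $\theta^*$, the Hessians of $D$ and $U$ are $\mathcal I$ and $\mathcal I-\frac12\mathcal IG^{-1}\mathcal I$. Laplace's method gives the limit
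$$\tfrac12\operatorname{tr}\{\mathcal I(\mathcal I-\tfrac12\mathcal IG^{-1}\mathcal I)^{-1}\}=\sum_i(2-e_i)^{-1}.$$
Apply Theorem 1(iv) to $F=nD_N1_\Omega$. ∎

### C.4 Proof of Proposition 2

The complete-data log-likelihood is a sum of categorical and Bernoulli log-likelihoods whose logits are linear in $\theta$. It is therefore analytic and concave. The priors have positive, bounded, smooth densities in these coordinates. The observed law is not constant, because edge probabilities increase with $C_K$.

Suppose that $\dot\theta^\top G\dot\theta=0$. The scores of the successive conditional laws are uncorrelated, so each vanishes in the direction $\dot\theta$. Hence the components of $\dot\theta$ belonging to $\nu$ are zero. Since every adjacency matrix $\mathbf X$ has positive probability,
$$\dot C_k+\mathbf a_{k,i}^\top(\dot{\boldsymbol\Gamma}_k*\mathbf X)\,\mathbf a_{k,j}=0\quad\text{for all }\mathbf X\text{ and all }i<j .$$

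Taking $\mathbf X$ to be the identity and using the rank condition gives $\dot C_k=0$ and $\dot\Gamma_{k,s,s}=0$. The rank condition also forces every community to have at least two members. So for $s\ne t$ there are distinct nodes $i$ in community $s$ and $j$ in community $t$. Taking $\mathbf X$ with the single edge $\{s,t\}$ gives $\dot\Gamma_{k,s,t}=0$. Thus $\dot\theta=0$, and $G$ is positive definite. ∎
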